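\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\X}{\mathcal X}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{Tr}

\title{\bfseries Samples versus Time in Gaussian Deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian deconvolution asks for a probability measure whose convolution with standard Gaussian noise is close in total variation to the law of the data. We study its cost when the data follow the model exactly, and the number of atoms, the dimension, the support radius and the inverse accuracy are at most $K$. A Frank-Wolfe method that draws $K^{O(m)}$ samples runs in time $K^{O(mK^{1/m})}$, which is $K^{O(\log K)}$ for the best $m$. No polynomial-time method exists unless $\mathrm{NP}=\mathrm{RP}$, however many atoms it may output. Under the randomized exponential time hypothesis, $K^m$ samples force time $\exp(K^{\Omega(1/m)})$ for $m$ up to a small multiple of $\log K/\log\log K$, and time $K^{\Omega(\log K/\log\log K)}$ is needed with any number of samples. Under the same hypothesis, the complexity is $d^{\Theta(d)}$ for $2^d$ atoms in a $d$-dimensional ball of radius $\sqrt d$ at accuracy $\exp(-d^{0.99})$. This last bound also applies to approximate nonparametric maximum likelihood.
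\end{abstract}

\section{Introduction.}
Many estimation tasks lead to an optimization problem over probability measures. A basic instance starts from observations
\begin{equation}\label{eq:model}
Y_i=X_i+Z_i,\qquad X_i\sim\nu,\qquad Z_i\sim N(0,I_d),
\end{equation}
with all $X_i$ and $Z_i$ independent, and estimates $\nu$ by solving
\begin{equation}\label{eq:mle}
\inf\left\{J_n(\mu):\mu\in\mathcal P(\R^d)\right\},\qquad J_n(\mu):=-\frac1n\sum_{i=1}^n\log p_\mu(Y_i).
\end{equation}
Here $p_\mu=\mu*\phi$, and $\phi$ is the standard Gaussian density.

Kent, Blanchet and Glynn \cite{KBG} developed a Frank-Wolfe method for functionals of measures. They proved polynomial iteration and sample bounds for it under H\"older smoothness and a {\L}ojasiewicz inequality. Their first application is \eqref{eq:mle}, in dimensions up to 64, and their evidence there is experimental. It leaves open whether deconvolution has a polynomial guarantee at all.

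Hardness of \eqref{eq:mle} on contrived data would not settle this. The data of interest come from \eqref{eq:model}, one may draw more of them, and one may replace the likelihood by another objective. This leads to two questions. First, can \emph{any} polynomial-time procedure turn samples from \eqref{eq:model} into a measure $\mu$ with $p_\mu\approx p_\nu$? Second, how much computation can additional samples save?

\subsection{Previous work.}
The estimator \eqref{eq:mle} goes back to \cite{KW}. Its multivariate risk is analyzed in \cite{SG}, and certified algorithms for it appear in \cite{PS,GM}. Its Frank-Wolfe subproblem is to find the mode of a Gaussian mixture, for which see \cite{LLMPT}.

When $\nu$ has $k$ atoms, our problem is known as proper learning of spherical Gaussian mixtures, or semi-proper learning if the output may have more than $k$ atoms. Polynomial-time methods exist for fixed $k$ \cite{AJOS,HC}. For growing $k$, the best bound we know is due to Diakonikolas and Kane \cite{DK20}. They cover the atoms using moments of order $O(m)$ and obtain the exponent $O(m^2k^{1/m})$, hence time $\mathrm{poly}(dk/\epsilon)+(k/\epsilon)^{O(\log^2k)}$. If the output need not be a mixture, polynomial time was achieved in \cite{DK24} for means of norm $O(\sqrt{\log k})$, and in the recent preprint \cite{DD} for arbitrary means.

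The superpolynomial lower bounds that we know concern other problems. Those of \cite{DKS,BRST} use non-spherical components. That of \cite{RV} is a sample lower bound for recovering the individual atoms, and it does not apply to fitting $p_\nu$. We know of no earlier superpolynomial lower bound for the problem studied here. Trade-offs between samples and time have been derived from complexity assumptions for specially constructed concept classes \cite{DGR,BKST}.

Our reductions draw on cryptography. They use witnesses whose small marginals can be simulated, as in zero-knowledge PCPs \cite{KPT}, private circuits \cite{ISW} and the hardness proof for quantum marginals in \cite{BG}. Further borrowed ideas are credited where they are used.

\section{Main result.}
The accuracy of an estimate $\mu$ is measured by $\TV(p_\mu,p_\nu)$.

\begin{theorem}[Informal; see Theorems \ref{thm:upper}, \ref{thm:lower} and \ref{thm:log}]
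Let $K$ bound the number of atoms of $\nu$, the dimension, the support radius and the inverse accuracy.
\begin{enumerate}
\item Deconvolution is possible with $K^{O(m)}$ samples in time $K^{O(mK^{1/m})}$, for $1\le m\le K$. In particular, it is possible in time $K^{O(\log K)}$.
\item It is impossible in time $K^{O(1)}$ unless $\mathrm{NP}=\mathrm{RP}$.
\item Under the randomized exponential time hypothesis, there is a $c>0$ such that $K^m$ samples force time $\exp(K^{c/m})$ for $m\le c\log K/\log\log K$. No number of samples permits time $K^{c\log K/\log\log K}$.
\item Under the same hypothesis, with $2^d$ atoms in dimension $d$, radius $\sqrt d$ and accuracy $\exp(-d^{0.99})$, the optimal time is $d^{\Theta(d)}$.
\end{enumerate}
\end{theorem}

In the range of $m$ in part 3, the bounds determine the trade-off up to constant factors in $m$:
\[
K^{\Theta(m)}\ \text{samples}\quad\longleftrightarrow\quad\text{time }\exp\big(K^{\Theta(1/m)}\big).
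\]
Polynomially many samples thus contain enough information, but under the hypothesis they cannot be processed even in quasi-polynomial time. Together with \cite{DK24,DD}, part 2 also separates two tasks. The law of the data can be learned in polynomial time, while a mixing measure that explains it cannot be found in polynomial time unless $\mathrm{NP}=\mathrm{RP}$. All proofs are in the appendix.

\section{Preliminaries on deconvolution.}
\subsection{Notation and terminology}
The Euclidean norm is $\norm\cdot$, the density of $N(0,sI_d)$ is $\phi_s$, and $\TV(p,p')=\frac12\int|p-p'|$. The positive semidefinite order is $\preceq$. For $R\ge1$, the set $\M(k,d,R)$ consists of the probability measures on $\{x\in\R^d:\norm x\le R\}$ with at most $k$ atoms. No separation or minimum weight is assumed. Constants in asymptotic notation are absolute.

\begin{definition}[Deconvolver]\label{def:dec}
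An \emph{$\epsilon$-deconvolver} for $\M(k,d,R)$ is a randomized algorithm that receives $k,d,R,\epsilon$ and draws independent samples from $p_\nu$, for an unknown $\nu\in\M(k,d,R)$. It outputs the atoms and weights of a probability measure $\mu$ that satisfies $\TV(p_\mu,p_\nu)\le\epsilon$ with probability at least $2/3$. The number and positions of these atoms are unrestricted. A \emph{general deconvolver} works for all parameters, and its resources are measured in terms of a bound $K\ge\max(2,k,d,R,1/\epsilon)$.
\end{definition}

\subsection{Model of computation}
Time counts bit operations, including reading digits of the samples. An algorithm that runs in time $T$ sees at most $T$ digits of each sample. Our reductions draw from explicit continuous distributions. They do so to $T$ digits, with negligible total variation error, at a cost polynomial in $T$.

\begin{assumption}[Randomized exponential time hypothesis]\label{asm:eth}
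There is a $c_0>0$ such that no bounded-error randomized algorithm decides satisfiability of 3-CNF formulas with $N$ clauses in time $O(2^{c_0N})$.
\end{assumption}

By the sparsification lemma, this is equivalent to the usual formulation in terms of variables. It excludes time $2^{o(N)}$ for 3-colorability of graphs with $N$ vertices and edges in total \cite{IPZ}.

\subsection{Fourier tests}
The characteristic function of $p_\mu$ at $\xi$ is that of $\mu$ multiplied by $e^{-\norm\xi^2/2}$. Hence every finite sum $\Phi(x)=\sum_\xi c_\xi e^{\mathrm i\xi^Tx}$ with frequencies $\norm\xi\le\Omega$ satisfies
\begin{equation}\label{eq:test}
\left|\int\Phi\,d\mu-\int\Phi\,d\nu\right|\le 2e^{\Omega^2/2}\Big(\sum_\xi|c_\xi|\Big)\TV(p_\mu,p_\nu)
\end{equation}
for all probability measures $\mu$ and $\nu$. This is the only property of a deconvolver's output that the reductions use.

\section{The Frank-Wolfe algorithm.}
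The method first builds a list $\X$ of candidate atoms. It then takes Frank-Wolfe steps toward point masses on $\X$. As in \cite{LB}, the point mass is selected by its gain in log-likelihood. Fix $\epsilon\in(0,1)$ and an integer $m\ge1$, and set
\begin{gather*}
\delta=\epsilon^2/40,\qquad w_0=\delta/k,\qquad\Lambda=2/w_0,\qquad\alpha=\epsilon^2/(4\Lambda^2),\qquad\gamma=\alpha\epsilon^2/4,\\
b=2m,\qquad s=40k^{1/b},\qquad\beta=1/(4\sqrt s),\qquad\lambda=w_0(\delta/2)^{2b}.
\end{gather*}
An atom of $\nu$ is \emph{heavy} if its weight is at least $w_0$.

\begin{algorithm}[ht]
\caption{Frank-Wolfe on a list $\X$}\label{alg:fw}
\begin{algorithmic}
\State $\mu\leftarrow\delta_0$
\Loop
\State From fresh samples, estimate to within $\gamma/4$, for every $x\in\X$,
\[
G(x):=\E_{Y\sim p_\nu}\log\left(1-\alpha+\alpha\,\phi(Y-x)/p_\mu(Y)\right)
\]
\State If every estimate is below $3\gamma/4$, \textbf{return} $\mu$
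\State $\mu\leftarrow(1-\alpha)\mu+\alpha\delta_x$, for an $x$ with the largest estimate
\EndLoop
\end{algorithmic}
\end{algorithm}

The list is built from the shifted moment matrices
\[
M_c:=\int(x-c)^{\otimes b}\big((x-c)^{\otimes b}\big)^T\,d\nu(x),
\]
which have size $d^b$ and rank at most $k$. One batch of $K^{O(m)}$ samples provides estimates with
\begin{equation}\label{eq:mom}
M_c\preceq\widehat M_c\preceq M_c+\lambda d^{-b}I\qquad\text{for all }\norm c\le R.
\end{equation}
Given $A\succeq0$ of size $d^b$ and vectors $g_1,\dots,g_b\in\R^d$, define symmetric $d\times d$ matrices $S_0,\dots,S_{b-1}\succeq0$ by
\begin{equation}\label{eq:S}
u^TS_ju=\tr\left[A\left(g_1g_1^T\otimes\cdots\otimes g_jg_j^T\otimes uu^T\otimes I_d^{\otimes(b-j-1)}\right)\right].
\end{equation}

\begin{algorithm}[ht]
\caption{One candidate atom}\label{alg:cand}
\begin{algorithmic}
\State $c\leftarrow0$, $\rho\leftarrow R$
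\While{$\rho>\delta$}
\State $A\leftarrow\widehat M_c(\widehat M_c+\lambda I)^{-1}$
\State Draw independent $g_1,\dots,g_b\sim N(0,I_d)$ and a uniform $j\in\{0,\dots,b-1\}$
\State Draw $u\sim N(0,S_j)$, with $S_j$ given by \eqref{eq:S}
\State $c\leftarrow$ projection of $c+\frac{\beta\rho}2\,u/\norm u$ onto the ball of radius $R$ \Comment{$0/0:=0$}
\State $\rho\leftarrow\rho\sqrt{1-\beta^2/4}$
\EndWhile
\State\Return $c$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $1\le m\le K$. Algorithm \ref{alg:fw}, applied to the outputs of $K^{O(mk^{1/m})}$ independent runs of Algorithm \ref{alg:cand}, is an $\epsilon$-deconvolver for $\M(k,d,R)$. It draws $K^{O(m)}$ samples, runs in time $K^{O(mk^{1/m})}$ and outputs $K^{O(1)}$ atoms. For $m=\lceil\log_2(2k)\rceil$, the time is $K^{O(\log k)}$.
\end{theorem}

\begin{remark}
Covering the atoms by means of a low-rank moment matrix is the strategy of \cite{DK20}. Reweighting by random linear forms, as in \eqref{eq:S}, is a rounding device from \cite{BKS}. The improvement comes from recentering and flattening the spectrum at every step, so that a weakly correlated direction is enough to make progress. When $d$ and $R$ are polynomial in $k/\epsilon$, this lowers the exponent of \cite{DK20} from $\log^2k$ to $\log k$.
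\end{remark}

\section{Lower bounds and private witnesses.}
A reduction must supply samples from $p_\nu$ without knowing any measure that explains them. We let the atoms of $\nu$ be randomized encodings of an NP witness. The encoding can be checked a few coordinates at a time, so by \eqref{eq:test} any $\mu$ that fits the data puts most of its mass on points that decode to witnesses. However, much larger sets of coordinates reveal nothing about the witness. Gaussian noise hides nearly everything else, so the samples can be simulated.

\subsection{High dimension}
\begin{proposition}\label{prop:red}
Let $m\ge1$ be an integer, let $N$ exceed an absolute constant, and let $t=60(m+1)$ and $K\ge(6t^2N)^t$. Suppose that an algorithm is a $(1/K)$-deconvolver for $\M(K,d,1)$ for every $d\le2t^2N$, using at most $K^m$ samples and time $T$. Then 3-colorability of graphs of size $N$ can be decided, with one-sided error at most $1/2$, in time polynomial in $T$, $N$ and $\log K$.
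\end{proposition}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ for which the following statements about general deconvolvers hold, already for $R=1$.
\begin{enumerate}
\item[(i)] None runs in time $K^{O(1)}$ unless $\mathrm{NP}=\mathrm{RP}$.
\item[(ii)] Let $m(K)$ be a nondecreasing positive integer function, computable in time polynomial in $\log K$, with $m(K)\le c\log K/\log\log K$ for large $K$. Under Assumption \ref{asm:eth}, none uses at most $K^{m(K)}$ samples and time $\exp(K^{c/m(K)})$ for all large $K$.
\item[(iii)] Under Assumption \ref{asm:eth}, none runs in time $K^{c\log K/\log\log K}$ for all large $K$. This holds already for $d\le(\log K)^{O(1)}$.
\end{enumerate}
\end{theorem}

\subsection{Logarithmic dimension and the likelihood}
In Theorem \ref{thm:lower} the number of samples is far below $2^d$, a regime in which \eqref{eq:mle} overfits. The next result shows that the obstruction persists when \eqref{eq:mle} is statistically accurate.

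\begin{theorem}\label{thm:log}
Let $\epsilon_d=\exp(-d^{0.99})$ and $\nu\in\M(2^d,d,\sqrt d)$. Consider two tasks.
\begin{enumerate}
\item[(a)] Deconvolve to accuracy $\epsilon_d$, using any number of samples.
\item[(b)] Given $n=2^{40d}$ samples from $p_\nu$, find with probability at least $3/4$ a measure $\mu$ with $J_n(\mu)\le J_n(\nu)+\epsilon_d^2/2$.
\end{enumerate}
For large $d$, both can be solved in time $d^{O(d)}$. Under Assumption \ref{asm:eth}, there is a $c>0$ such that neither can be solved in time $d^{cd}$ for all large $d$.
\end{theorem}

The proof stores $\Theta(d\log d)$ bits of a witness in $d$ coordinates. It therefore needs an encoding that lengthens the witness by only a constant factor.

\begin{proposition}[Private witnesses of linear length]\label{prop:enc}
Let $1\le t\le L$, where $L\to\infty$ and $L^6=o(N)$. From a 3-CNF formula with $N$ clauses one can construct, in time $2^{o(N)}$ and with probability $1-o(1)$, a system of polynomial-time checks on $P=\Theta(L)$ strings, called \emph{views}. Each view has $O(N/L)$ bits and each check involves at most two views. Moreover:
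\begin{itemize}
\item If some tuple of views passes all checks, then the formula is satisfiable.
\item If the formula is satisfiable, then there is a distribution on passing tuples whose marginal on any $t$ views is generated exactly by a polynomial-time simulator. The simulator uses $O(tN/L)$ random bits and is not given a satisfying assignment.
\end{itemize}
\end{proposition}

\begin{remark}
Proposition \ref{prop:enc} follows the paradigm of \cite{IKOS}, in which a witness is replaced by the views of a multiparty computation. It combines packed secret sharing \cite{FY}, algebraic geometry codes \cite{CC} and batched consistency checks \cite{BH}. We give a full proof because the size of each view matters here.
\end{remark}

\begin{remark}
Task (b) only asks for a likelihood nearly as good as that of the truth. Under Assumption \ref{asm:eth}, solving \eqref{eq:mle} to accuracy $n^{-a}$, for any fixed $a>0$, therefore takes time $n^{\Omega(\log\log n)}$ on data drawn from the model. Our reductions use a single draw from $\mu$. They thus also cover methods that return a sampler for $\mu$, such as that of \cite{KBG}, provided the cost of one draw is counted.
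\end{remark}

\begin{remark}
With unlimited samples, a factor $\log\log K$ remains between the exponents in Theorems \ref{thm:upper} and \ref{thm:lower}. The lower bounds also need the error to tend to zero, and they need the fitted components to have the true noise covariance. We do not settle whether polynomial time is possible at constant accuracy.
\end{remark}

\appendix
\section{Proof of Theorem \ref{thm:upper}}
\begin{lemma}\label{lem:dir}
Let $v$ be a unit vector. Suppose that $A\succeq\frac12v^{\otimes b}(v^{\otimes b})^T$ and $\tr A\le k+1$. With probability at least $e^{-4bs}$, the vector $u$ drawn in Algorithm \ref{alg:cand} satisfies $u^Tv\ge\beta\norm u>0$.
\end{lemma}
\begin{proof}
Condition on the event that $s\le(g_i^Tv)^2\le4s$ for all $i$. Its probability is at least $e^{-3bs}$. The $g_i$ remain independent, and $\E g_ig_i^T\preceq I+4svv^T$.

Put $Z_0=\tr A$ and $Z_{j+1}=g_{j+1}^TS_jg_{j+1}$. By \eqref{eq:S}, $Z_j=\tr S_j$ for $j<b$. The hypothesis gives $Z_j\ge s^j/2$ for all $j\le b$. Let $\theta_j=v^TS_jv/Z_j$. Then
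\[
W_j:=Z_j\prod_{i<j}(1+4s\theta_i)^{-1}
\]
is a nonnegative supermartingale with $W_0\le2k$. If $\theta_j<1/s$ for every $j$, then $W_b\ge(s/5)^b/2=8^bk/2\ge4k$. By Markov's inequality, this has probability at most $1/2$. Hence the sampled index satisfies $\theta_j\ge1/s$ with conditional probability at least $1/(2b)$.

For such an index, $u^Tv\ge\sqrt{Z_j/s}$ with probability at least $0.15$, while $\norm u^2>16Z_j$ with probability at most $1/16$. The total probability of success is at least $0.08\,e^{-3bs}/(2b)\ge e^{-4bs}$.
\end{proof}

\begin{lemma}\label{lem:cand}
Assume \eqref{eq:mom}, and let $x$ be a heavy atom. Algorithm \ref{alg:cand} returns a point within $\delta$ of $x$ with probability at least $K^{-O(mk^{1/m})}$.
\end{lemma}
\begin{proof}
We show that each iteration preserves the inequality $\norm{x-c}\le\rho$ with probability at least $e^{-4bs}$. The projection cannot increase $\norm{x-c}$, so we ignore it. Let $\Delta=\norm{x-c}$. If $\Delta\le\rho/2$, any step works, because $(1+\beta)/2\le\sqrt{1-\beta^2/4}$.

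Suppose $\rho/2<\Delta\le\rho$, and put $v=(x-c)/\Delta$. Then $\widehat M_c\succeq\lambda v^{\otimes b}(v^{\otimes b})^T$. The function $z\mapsto z/(z+\lambda)$ is operator monotone on $[0,\infty)$, so $A\succeq\frac12v^{\otimes b}(v^{\otimes b})^T$. All but $k$ eigenvalues of $\widehat M_c$ are at most $\lambda d^{-b}$, so $\tr A\le k+1$. On the event of Lemma \ref{lem:dir}, the new squared distance is at most
\[
\Delta^2-\beta^2\rho\Delta+\beta^2\rho^2/4\le(1-\beta^2/4)\rho^2.
\]
There are at most $1+128s\log(R/\delta)$ iterations, and $bs^2=O(mk^{1/m})$. The claim follows.
\end{proof}

\begin{lemma}\label{lem:gain}
Suppose that every heavy atom is within $\delta$ of $\X$. If $\TV(p_\mu,p_\nu)>\epsilon$, then $G(x)\ge\gamma$ for some $x\in\X$.
\end{lemma}
\begin{proof}
Write $p=p_\nu$ and $f=p_\mu$. Let $w_i$ be the weights of the heavy atoms, and let $x_i\in\X$ be within $\delta$ of these atoms. Put $p'=\sum_iw_i\phi(\cdot-x_i)$ and $r_i=\phi(\cdot-x_i)/f$. The light atoms have total weight at most $\delta$, and $\int|\phi(\cdot-x)-\phi(\cdot-x')|\le\norm{x-x'}$. Hence $\int|p-p'|\le2\delta$.

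Since $w_i\Lambda\ge2$, we have $\sum_iw_i\min(r_i,\Lambda)\ge\min(p'/f,2)$ pointwise. Also, $r\min(r,2)\ge2r-1+(1-r)_+^2$ for $r\ge0$. Apply this with $r=p'/f$, integrate against $f$, and use Jensen's inequality:
\begin{align*}
\sum_iw_i\E_p\min(r_i,\Lambda)&\ge\int p'\min(p'/f,2)-4\delta\\
&\ge1-8\delta+\Big(\int(f-p')_+\Big)^2\ge1-8\delta+(\epsilon-2\delta)^2\ge1+\epsilon^2/2.
\end{align*}
As $\sum_iw_i\le1$, some $i$ has $\E_p\min(r_i,\Lambda)\ge1+\epsilon^2/2$. The inequality $\log(1+z)\ge z-z^2$ for $z\ge-1/2$ now gives
\[
G(x_i)\ge\E_p\log\big(1+\alpha(\min(r_i,\Lambda)-1)\big)\ge\alpha\epsilon^2/2-\alpha^2\Lambda^2=\gamma.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
For a multi-index $a$ with $|a|\le2b$, the Hermite polynomial $\mathrm{He}_a$ satisfies
\[
\E\,\mathrm{He}_a(Y)=\int x^a\,d\nu,\qquad\E\,\mathrm{He}_a(Y)^2\le(2b+R^2)^{2b}.
\]
The second bound follows from the scalar identity $\E\,\mathrm{He}_l(x+Z)^2=\sum_j\binom lj^2j!\,x^{2(l-j)}\le(l+x^2)^l$. Each entry of $M_c$ is a combination of these moments whose coefficients have absolute sum at most $(1+R)^{2b}$. By Chebyshev's inequality and a union bound over the moments, $K^{O(m)}$ samples estimate every $M_c$ within $\lambda d^{-b}/2$ in operator norm, with probability $0.99$. Adding $\lambda d^{-b}I/2$ gives \eqref{eq:mom}.

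By Lemma \ref{lem:cand}, $K^{O(mk^{1/m})}$ runs then cover all heavy atoms with probability $0.99$. Each run takes time $K^{O(m)}$.

Suppose that all estimates in Algorithm \ref{alg:fw} are accurate. By Lemma \ref{lem:gain}, it stops only when $\TV(p_\mu,p_\nu)\le\epsilon$. Each step lowers $\KL(p_\nu\|p_\mu)$ by $G(x)\ge\gamma/2$, and initially $\KL(p_\nu\|\phi)\le R^2/2$. Hence there are at most $R^2/\gamma=K^{O(1)}$ steps.

All atoms lie in the ball of radius $R$, so the random variable that defines $G(x)$ has absolute value at most $2R\norm Y+R^2/2$. Its variance is $K^{O(1)}$. Medians of means, from $K^{O(1)}\log(2|\X|)=K^{O(1)}$ samples per step, make all the estimates accurate with probability $0.99$.

We have described the method in real arithmetic. It uses elementary functions and linear algebra on matrices of size $K^{O(m)}$. On the events used above, all magnitudes and the reciprocals of all divisors that affect the guarantee are at most $\exp(K^{O(1)})$. Working with $K^{O(m)}$ bits therefore changes the distances and probabilities negligibly.
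\end{proof}

\section{Proof of Proposition \ref{prop:red} and Theorem \ref{thm:lower}}
Fix a graph of size $N$ and an integer $t\ge2$. We define a system of equations over $\F_3$. Each vertex $u$ has variables $\chi_{u,i}$, $i\in\Z/t\Z$. Each edge $(u,v)$, oriented arbitrarily, has its own variables
\[
s_j\quad(1\le j\le t),\qquad z_{j,i}\quad(1\le j\le t),\qquad a_{j,i}\quad(1\le j<t),
\]
where again $i\in\Z/t\Z$. Write $a_{0,i}:=\chi_{u,i}-\chi_{v,i}$ and $a_{t,i}:=\mathbf 1_{\{i=0\}}$. The equations of the edge are
\begin{equation}\label{eq:grid}
a_{j,i}=s_ja_{j-1,i}+z_{j,i}-z_{j,i-1},\qquad1\le j\le t,\quad i\in\Z/t\Z.
\end{equation}
There are $d\le2t^2N$ variables and at most $d$ equations. Each equation involves at most six variables.

\begin{lemma}\label{lem:grid}
If \eqref{eq:grid} has a solution, then the graph is 3-colorable. If the graph is 3-colorable, there is a distribution on solutions whose marginal on any set of fewer than $t$ variables can be sampled in polynomial time from the graph alone.
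\end{lemma}
\begin{proof}
Let $\chi_u=\sum_i\chi_{u,i}$ and $A_j=\sum_ia_{j,i}$. Summing \eqref{eq:grid} over $i$ gives $A_j=s_jA_{j-1}$. Hence
\begin{equation}\label{eq:prod}
1=s_t\cdots s_1(\chi_u-\chi_v),
\end{equation}
and $(\chi_u)$ is a proper coloring.

Conversely, fix a proper coloring and take the uniform distribution on the solutions that induce it. For any $i^*$ and $j^*$, these solutions are in bijection with arbitrary choices of the following \emph{free} variables:
\[
\chi_{u,i},\,a_{j,i}\in\F_3\quad(i\ne i^*,\ 1\le j<t),\qquad z_{j,i^*}\in\F_3\quad(1\le j\le t),\qquad s_j\in\{\pm1\}\quad(j\ne j^*).
\]
Indeed, the coloring determines $\chi_{u,i^*}$, and \eqref{eq:prod} determines $s_{j^*}$. The identities $A_j=s_jA_{j-1}$ then determine $a_{j,i^*}$. The equations with $i\ne i^*$ determine the remaining $z_{j,i}$ one after another around the cycle. The equation with $i=i^*$ follows by summation. Thus the free variables are independent and uniform.

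Given a set of fewer than $t$ variables, choose $i^*$ so that the set contains no $\chi_{u,i^*}$ or $a_{j,i^*}$. Choose $j^*$ so that it contains no $s_{j^*}$ or $z_{j^*,i}$. Every variable in the set is then free, or is a $z_{j,i}$ with $j\ne j^*$. The latter is computed from free variables by the equations with $i\ne i^*$, without using the coloring.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:red}]
Identify $\F_3$ with $\{-1,0,1\}$ and put $r=K^{-1/30}$. The hypothesis gives $(3d)^t\le K$, and in particular $d\le K^{1/120}$. Suppose first that the graph is 3-colorable.

\emph{The hidden measure.} Record the restrictions of a solution to all sets of $t-1$ variables in an indicator vector of length at most $(3d)^{t-1}$. By Carath\'eodory's theorem, the distribution in Lemma \ref{lem:grid} can be replaced by one on at most $(3d)^t\le K$ solutions, with the same marginals on these sets. Let $\sigma$ have this distribution, and let $\nu$ be the law of $r\sigma$. Then $\nu\in\M(K,d,1)$. The reduction never computes $\nu$.

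\emph{Simulating samples.} We use the passage from noise to erasures in \cite{DDF}. In one dimension, the three densities $\phi(y-re)$, $e\in\{-1,0,1\}$, all dominate $\phi(|y|+r)$. This function has integral $1-\eta$ with $\eta\le r$. Thus
\[
\phi(\cdot-re)=(1-\eta)Q+\eta Q_e
\]
for explicit densities $Q$ and $Q_e$. A sample from $p_\nu$ can be produced as follows. Put each coordinate in a set $E$ independently with probability $\eta$. Draw coordinate $l$ from $Q_{\sigma_l}$ if $l\in E$, and from $Q$ otherwise.

When $|E|<t$, Lemma \ref{lem:grid} lets us do this from the graph alone. Otherwise we output $0$. The latter event has probability at most
\[
(dr)^t\le K^{-t/60}=K^{-m-1}.
\]
Hence $K^m$ simulated samples are jointly within $1/K$ of genuine ones in total variation.

\emph{Decoding.} Given $x\in\R^d$, put $\xi_l=\sin x_l/\sin r$. Compute $\xi_l$ to within $0.1$ and round to the nearest element of $\{-1,0,1\}$. Let
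\[
\ell_0(\xi)=1-\xi^2,\qquad\ell_{\pm1}(\xi)=\xi(\xi\pm1)/2
\]
be the Lagrange polynomials on these three points. If $\xi_l$ is rounded to $e$, then $\ell_e(\xi_l)\ge1/4$. Define
\[
\Phi(x)=\sum_{\text{equations}}\ \sum_{e}\ \prod_l16\,\ell_{e_l}(\xi_l)^2,
\]
where $l$ runs over the variables of the equation and $e$ runs over their violating assignments. Then $\Phi\ge0$ everywhere and $\Phi=0$ on the support of $\nu$. Moreover, $\Phi(x)\ge1$ whenever the rounding of $x$ is not a solution.

The function $\Phi$ is a trigonometric polynomial. Its frequencies have squared norm at most $96$, and its coefficients have absolute sum $O(dr^{-24})$. If $\TV(p_\mu,p_\nu)\le1/K$, then \eqref{eq:test} gives
\[
\int\Phi\,d\mu=O(dr^{-24}/K)=O(K^{-0.19}).
\]

\emph{The decision procedure.} Run the deconvolver on simulated samples for at most $T$ steps. Draw $x$ from its output, and accept if the rounding of $x$ solves \eqref{eq:grid}. A colorable graph is accepted with probability at least $2/3-O(K^{-0.19})\ge1/2$. By Lemma \ref{lem:grid}, no other graph is ever accepted.
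\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For (i), suppose the time is at most $K^m$ for a constant $m$. The choice $K=(6t^2N)^t$ is polynomial in $N$, so Proposition \ref{prop:red} puts 3-colorability in RP.

For (ii), let $c\le1/1000$. Given a large $N$, let $K$ be the least power of two with $K^{1/m(K)}\ge N^{240}$. Monotonicity of $m$ and minimality of $K$ give
\[
(\log K)^{1000}\le K^{1/m(K)}\le2N^{240}.
\]
Thus $\log K$ and $t=60(m(K)+1)$ are $O(N^{0.24})$. Since $t\le120\,m(K)$, we also have $K^{1/t}\ge N^2\ge6t^2N$. Proposition \ref{prop:red} applies with $T\le\exp(2N^{0.24})$, contradicting Assumption \ref{asm:eth}.

For (iii), take $m=\lfloor N^{1/3}\rfloor$ and $K=(6t^2N)^t$. Then $\log K=\Theta(m\log N)$ and $\log K/\log\log K=\Theta(m)$. For small $c$, the time, and hence the number of samples, is at most $K^m=2^{O(N^{2/3}\log N)}$. This again contradicts Assumption \ref{asm:eth}. The dimension is $O(N^{5/3})=O(\log^5K)$.
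\end{proof}

\section{Proof of Proposition \ref{prop:enc}}
Let $\F$ be the field with $1024$ elements.

\begin{lemma}\label{lem:codes}
For large $L$ there are disjoint sets $H$ and $S$, with $|H|=L\le|S|=O(L)$, and linear spaces $C\subseteq C'\subseteq\F^{H\cup S}$ such that:
\begin{enumerate}
\item restriction of $C$ to any set of at most $2L$ coordinates is onto;
\item every coordinatewise product of at most four words of $C$ lies in $C'$;
\item restriction of $C'$ to $S$ is injective.
\end{enumerate}
They can be found in time $2^{O(L^2)}$.
\end{lemma}
\begin{proof}
The tower of \cite{GS} provides curves over $\F$ whose genera tend to infinity with bounded successive ratios, and whose ratio of rational points to genus tends to $31$. Choose one of genus $g$, with $L\le g=O(L)$ and at least $30g$ rational points. Fix a rational point $o$, and disjoint sets $H$ and $S$ of $L$ and $16g+1$ other rational points.

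Let $C$ consist of the evaluations of functions that are regular away from $o$ and have a pole of order at most $4g$ at $o$. Define $C'$ in the same way, with $16g$ in place of $4g$. Property 1 follows from Riemann-Roch, since $4g-2L\ge2g-1$. Property 2 is immediate. Property 3 holds because a nonzero function in the second space has at most $16g$ zeros. Exhaustive search over generator matrices finds spaces with these properties in the stated time.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:enc}]
\emph{Step 1: arranging the formula.} Give each occurrence of a variable its own copy, with values in $\F$. A clause becomes the equation $\prod_i(z_i-e_i)=0$, where $e_i\in\{0,1\}$ is the value that satisfies its $i$th literal. Join the copies of each variable in a chain. The chain has a new link variable between consecutive occurrences, and one constraint per occurrence, equating its copy with the adjacent links.

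The resulting system is solvable over $\F$ exactly when the formula is satisfiable. It has at most $6N$ variables, each in exactly two constraints. Each constraint involves between one and three variables and consists of at most two equations of degree at most three.

Assign every constraint to an independent uniform element of $H$, its \emph{slot}. For $h,h'\in H$, possibly equal, count the variables whose two constraints have slots $h$ and $h'$. The count has mean at most $12N/L^2$. Its variance is $O(N)$, because each variable shares a constraint with at most four others. By Chebyshev's inequality, all counts are at most $13N/L^2$ with probability $1-O(L^6/N)$.

Put $e=\lceil13N/L^3\rceil$ and $W=Le$. We can now place the variables among the entries of $W$ symmetric matrices $Z_1,\dots,Z_W\in\F^{H\times H}$, so that the equations in slot $h$ involve only the $LW$ entries of the rows indexed by $h$. There are at most $4LW$ such equations. After padding with zero polynomials, write them as
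\begin{equation}\label{eq:slots}
Q_{h,l}\big((Z_w(h,h'))_{w,h'}\big)=0,\qquad h\in H,\quad1\le l\le4LW.
\end{equation}

\emph{Step 2: sharing a solution.} For each $l$, every coefficient of $Q_{h,l}$ is a function of $h\in H$. Extend it to a fixed word of $C$. This defines polynomials $Q_{j,l}$ of degree at most three for all $j\in H\cup S$.

Given a solution of \eqref{eq:slots}, choose independent uniform words $f_{w,h'}\in C$ subject to $f_{w,h'}(h)=Z_w(h,h')$ for all $h\in H$. Write $f(j)=(f_{w,h'}(j))_{w,h'}$ and set
\begin{equation}\label{eq:local}
g_l(j)=Q_{j,l}(f(j)).
\end{equation}
By property 2, each $g_l$ lies in $C'$. It vanishes on $H$.

Consider the tuples made of $L$ words of $C$ whose values on $H$ form a symmetric matrix, followed by $4L$ words of $C'$ that vanish on $H$. Their restrictions to $S$ form a linear space $V_0\subseteq(\F^{5L})^S$. The restrictions of our words $f$ and $g$ can be grouped into $W$ elements of $V_0$.

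Conversely, suppose that $W$ elements of $V_0$ satisfy \eqref{eq:local} for all $j\in S$. Extend them to words on $H\cup S$. Both sides of \eqref{eq:local} are words of $C'$, so by property 3 they also agree on $H$. The values of $f$ on $H$ then solve \eqref{eq:slots}.

\emph{Step 3: the views.} Let $\F'$ be the extension of $\F$ of degree $e$, and let $V=V_0\otimes_\F\F'\subseteq((\F')^{5L})^S$. A basis of $\F'$ identifies $V$ with $V_0^e$, compatibly with taking the component at $j\in S$. Our $W=Le$ elements of $V_0$ thus become $L$ elements $v_t,\dots,v_{t+L-1}$ of $V$. Add independent uniform masks $v_0,\dots,v_{t-1}\in V$.

Fix distinct $\alpha_1,\dots,\alpha_{t+L}\in\F'$. There are two kinds of views:
\[
(v_r(j))_{0\le r<t+L}\quad\text{for }j\in S,\qquad\qquad y_i:=\sum_{r<t+L}\alpha_i^rv_r\quad\text{for }1\le i\le t+L.
\]
There are $\Theta(L)$ views, each with $O(L^2e)=O(N/L)$ bits. The checks are \eqref{eq:local} within view $j$, the condition $y_i\in V$ within view $i$, and the identity $y_i(j)=\sum_r\alpha_i^rv_r(j)$ for each pair $(i,j)$.

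If all checks pass, inverting the Vandermonde matrix shows that every $v_r$ lies in $V$. By Step 2, the formula is satisfiable.

\emph{Step 4: the simulator.} It suffices to simulate exactly $t$ views of each kind. By property 1, the values $f(j)$ at the $t$ chosen positions are independent and uniform. Through \eqref{eq:local}, they determine $v_r(j)$ at these positions for all $r\ge t$.

The matrix $(\alpha_i^r)$, with $i$ among the chosen indices and $r<t$, is invertible. Therefore the chosen $y_i$ are uniform in $V$, independent of each other and of $v_t,\dots,v_{t+L-1}$. Inverting the same matrix recovers $v_r(j)$ for $r<t$ from the values already generated. This simulation uses $O(tL^2e)=O(tN/L)$ random bits and no solution.
\end{proof}

\section{Proof of Theorem \ref{thm:log}}
\begin{lemma}\label{lem:logred}
Under Assumption \ref{asm:eth}, there is a $c>0$ such that task (a) cannot be solved in time $d^{cd}$ for all large $d$.
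\end{lemma}
\begin{proof}
Take a formula with $N$ clauses, where $N$ is large. Choose a prime $q\in[N^{1/50},2N^{1/50}]$, and apply Proposition \ref{prop:enc} with $L=q^7$ and $t=q^6$. Write each view in base $q$ as an element of $\F_q^B$, where $B=\Theta(N/(L\log N))$. Elements that encode no string are declared to fail their checks. Set
\[
d=2BP=\Theta(N/\log N).
\]

\emph{Spreading the views.} Choose $A\in\F_q^{B\times2B}$ such that $A^Tz$ has more than $B/2$ nonzero entries for every $z\ne0$. A random matrix fails with probability at most $q^B\cdot2^{2B}q^{B/2}/q^{2B}=(4/\sqrt q)^B=o(1)$.

Suppose that the formula is satisfiable, and draw views $V_1,\dots,V_P$ from the distribution in Proposition \ref{prop:enc}. Given them, draw independent uniform $U_i\in\F_q^{2B}$ subject to $AU_i=V_i$. Let $\pi$ be the law of $U=(U_1,\dots,U_P)$, and put $\hat\pi(a)=\E e^{-2\pi\mathrm i\,a^TU/q}$ for $a\in\Z^d$.

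This coefficient vanishes unless the $i$th block of $a$ equals some $A^Tz_i$ modulo $q$, for every $i$. In that case it equals $\E\exp(-2\pi\mathrm i\sum_iz_i^TV_i/q)$. Each nonzero $z_i$ contributes more than $B/2$ to $\norm a^2$. So if $\norm a^2\le tB/2$, then $\hat\pi(a)$ depends on fewer than $t$ views. It can then be computed in time $2^{O(N/q)}$ by enumerating the random bits of the simulator. There are $2^{O(d)}=2^{o(N)}$ such vectors $a$.

\emph{Simulating samples.} Let $h=q^{-3}$, $\omega=2\pi/(hq)=2\pi q^2$ and $s=1/q$. Define the finite measure
\[
\nu_0=(hq)^d\sum_{u\in\Z^d}\pi(u\bmod q)\,\phi_s(hu)\,\delta_{hu}.
\]
For every Schwartz function $\psi$, Poisson summation gives
\begin{equation}\label{eq:poisson}
(hq)^d\sum_u\pi(u\bmod q)\,\psi(hu)=\sum_{a\in\Z^d}\hat\pi(a)\int\psi(x)e^{\mathrm i\omega a^Tx}\,dx.
\end{equation}
Apply this to $\psi(x)=\phi_s(x)\phi(y-x)$. With $v=s/(1+s)$ and $\theta=\omega^2v/2\ge q^3$, we get
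\begin{equation}\label{eq:series}
(\nu_0*\phi)(y)=\phi_{1+s}(y)\sum_{a\in\Z^d}\hat\pi(a)\,e^{-\theta\norm a^2}e^{\mathrm i\omega v\,a^Ty}.
\end{equation}
For large $N$,
\[
\sum_{a\ne0}e^{-\theta\norm a^2/2}\le(1+3e^{-\theta/2})^d-1\le1/2.
\]
The terms of the series with $\norm a^2>tB/2$ therefore have absolute sum at most $e^{-\theta tB/4}\le2^{-4N}$. The remaining terms have a sum in $[1/2,3/2]$, which can be evaluated from the formula in time $2^{o(N)}$. Rejection sampling from $\phi_{1+s}$ thus produces a law within $O(2^{-4N})$ of the normalization of \eqref{eq:series}.

\emph{Reducing the number of atoms.} Since $e^{\norm x^2/(4s)}\phi_s(x)=2^{d/2}\phi_{2s}(x)$, identity \eqref{eq:poisson} gives $\int e^{\norm x^2/(4s)}d\nu_0\le2^{d/2+1}$. Put $R_0^2=d/\sqrt q$. The mass of $\nu_0$ outside the ball of radius $R_0$ is at most $2^{d/2+1}e^{-d\sqrt q/4}\le2^{-4N}$, while its total mass is at least $1/2$. Let $\nu_1$ be its normalized restriction to that ball.

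Let $C_1$ be a large integer constant. By Carath\'eodory's theorem, some probability measure $\nu$ on at most $\binom{(C_1+1)d}d\le2^{(C_1+1)d}$ atoms of $\nu_1$ has the same moments as $\nu_1$ up to degree $C_1d$. The identity $\int\phi(y-x)\phi(y-x')/\phi(y)\,dy=e^{x^Tx'}$ and the Cauchy-Schwarz inequality give
\[
\Big(\int|p_\nu-p_{\nu_1}|\Big)^2\le\sum_{j>C_1d}\frac1{j!}\norm{\int x^{\otimes j}\,d(\nu-\nu_1)}^2\le4\sum_{j>C_1d}\Big(\frac{eR_0^2}j\Big)^j\le2^{-8N}.
\]
The last step holds for large $C_1$ because $eR_0^2/j\le e/\sqrt q$ and $d\log q=\Theta(N)$. Each simulated sample is thus within $O(2^{-4N})$ of $p_\nu$.

Put $D=(C_1+1)d$. Append zeros to the atoms and independent standard Gaussian coordinates to the samples. This gives an instance of $\M(2^D,D,\sqrt D)$. If a deconvolver succeeds on it, the projection $\mu$ of its output to the first $d$ coordinates satisfies $\TV(p_\mu,p_\nu)\le\epsilon_D$.

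\emph{Decoding.} Given $x\in\R^d$, round $x/h$ to a nearest integer vector, reduce modulo $q$, and apply $A$ to each block. This produces a tuple of views. The kernel
\[
\kappa(z)=\Big|\frac1q\sum_{j=0}^{q-1}e^{2\pi\mathrm ijz/q}\Big|^2
\]
has period $q$, vanishes at the integers not divisible by $q$, and is at least $4/\pi^2>1/4$ on $[-1/2,1/2]$. Its Fourier coefficients are nonnegative and sum to one. Define
\[
\Phi(x)=\sum_{\text{pairs of blocks}}\ \sum_u\ \prod_l4\kappa(x_l/h-u_l).
\]
Here $l$ runs over the $4B$ coordinates of the pair, and $u\in\F_q^{4B}$ runs over the values whose two views fail a check. Then $\Phi\ge0$ everywhere, $\Phi=0$ on the support of $\nu$, and $\Phi(x)\ge1$ whenever the views decoded from $x$ fail a check.

The frequencies of $\Phi$ have squared norm at most $4B\omega^2q^2=O(Bq^6)=O(N^{0.98})$. Its coefficients have absolute sum at most $P^2(4q)^{4B}$. By \eqref{eq:test},
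\[
\int\Phi\,d\mu\le\exp\big(O(N^{0.98})-D^{0.99}\big)=o(1).
\]

Run the deconvolver for at most $T=D^{cD}=2^{O(cN)}$ steps, draw one point from its output, and accept if the decoded views pass all checks. For small $c$ we have $T\le2^N$, so the total simulation error is $o(1)$. Satisfiable formulas are accepted with probability at least $2/3-o(1)$, and unsatisfiable ones are never accepted. The procedure can be cut off after time $T^{O(1)}2^{o(N)}$. For small $c$, this contradicts Assumption \ref{asm:eth}.
\end{proof}

\begin{lemma}\label{lem:stat}
Let $\nu$ be supported in the ball of radius $\sqrt d$, and let $n=2^{40d}$. With probability $1-o(1)$, uniformly in $\nu$, every probability measure $\mu$ with $J_n(\mu)\le J_n(\nu)+\epsilon_d^2/2$ satisfies $\TV(p_\mu,p_\nu)\le\epsilon_d$.
\end{lemma}
\begin{proof}
Put $g_\mu=(2\pi)^{d/2}p_\mu\le1$ and $\psi_\mu=\log((g_\mu+g_\nu)/(2g_\nu))$. Let $\E_n$ denote the sample mean, and let $\E_*$ denote expectation under $p_\nu$. We have $g_\nu\ge e^{-F}$, where $F(y)=(\norm y+\sqrt d)^2/2$. Hence $|\psi_\mu|\le1+F$. By the Gaussian tail bound, the region $\norm y>4\sqrt d$ contributes $e^{-\Omega(d)}$ to $\E\sup_\mu(\E_n-\E_*)\psi_\mu$.

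On the remaining region, $\psi_\mu(y)$ is an $e^{13d}$-Lipschitz function of $g_\mu(y)$. Every $g_\mu$ lies in the unit ball of the reproducing kernel Hilbert space of $e^{-\norm{x-y}^2/2}$, whose Rademacher complexity is at most $n^{-1/2}$. Symmetrization and contraction give
\[
\E\sup_\mu(\E_n-\E_*)\psi_\mu\le2e^{13d}n^{-1/2}+e^{-\Omega(d)}=e^{-\Omega(d)}.
\]
The supremum is nonnegative, since $\psi_\nu=0$. By Markov's inequality, it is at most $\epsilon_d^2/4$ with probability $1-o(1)$.

Concavity of the logarithm gives $\E_n\psi_\mu\ge(J_n(\nu)-J_n(\mu))/2\ge-\epsilon_d^2/4$. By Pinsker's inequality,
\[
\tfrac12\TV(p_\mu,p_\nu)^2\le\KL\big(p_\nu\,\big\|\,\tfrac12(p_\mu+p_\nu)\big)=-\E_*\psi_\mu\le\epsilon_d^2/2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:log}]
By Lemma \ref{lem:stat}, a method for (b) solves (a) when $d$ is large. Lemma \ref{lem:logred} therefore gives both lower bounds. It remains to solve (b) in time $d^{O(d)}$.

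With probability $1-o(1)$, all $n$ samples have norm $O(\sqrt d)$. Restrict $\mu$ to the ball of radius $\sqrt d$, which keeps $\nu$ feasible. Then $e^{-O(d)}\le g_\mu(Y_i)\le1$, so the second derivative of $J_n$ along any feasible segment is at most $e^{O(d)}$. The Frank-Wolfe method with steps $2/(j+2)$ therefore reaches accuracy $e^{-d}\le\epsilon_d^2/2$ in $e^{O(d)}$ iterations, provided its linear subproblems are solved to accuracy $e^{-Cd}$ for a suitable constant $C$ \cite[Theorem 1]{Jaggi}.

Each subproblem maximizes $\sum_ic_ie^{-\norm{Y_i-x}^2/2}$ over the ball, where $\sum_ic_i\le e^{O(d)}$. Following \cite{LLMPT}, replace each exponential by its Taylor polynomial. Degree $O(d)$ gives the required accuracy. Feasibility of $l$ polynomial inequalities of degree $\Delta$ in $d$ variables can be decided in time $(l\Delta)^{O(d)}$, times a polynomial in the bit length \cite{Renegar}. Bisection on the value and then on the coordinates solves the subproblem in time $d^{O(d)}$.
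\end{proof}

\end{document}
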